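# Berry–Esseen bounds for the average clustering coefficient of heterogeneous random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average clustering coefficient is a standard numerical summary of a network. Yuan and Zhao proved that it is asymptotically normal when the edges are independent and all edge probabilities have order $n^{-\alpha}$, $0<\alpha<1$. We prove a Berry–Esseen bound that holds for arbitrary edge probabilities. When these have a common order $p$ and stay away from one, the bound is $O((np)^{-3/2}+(n\sqrt p)^{-1})$, and asymptotic normality holds if and only if $np\to\infty$. The rate is optimal: it is the exact order of the Kolmogorov distance for the Erdős–Rényi graph with $p=n^{-\alpha}$, for every $\alpha\in(0,1)$. We also find that the skewness changes sign twice in the window $p\asymp n^{-1/2}$. For scale-free graphs with deterministic weights, we show that asymptotic normality holds exactly when the degree exponent $\tau>2$ satisfies $\tau\le3$.

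## 1. Introduction

Large social and biological networks are usually compared through a few summary statistics. One of the most familiar is the average clustering coefficient of Watts and Strogatz [14], which records how often two neighbours of a vertex are adjacent. To decide whether an observed value is unusual, one needs its distribution under a null model, together with the accuracy of any approximation used.

The closest earlier work is that of Yuan and Zhao [15]. They consider independent edges whose probabilities lie between $\beta n^{-\alpha}$ and $n^{-\alpha}$. They identify an edge term and a triangle term as the leading fluctuations, prove a central limit theorem, and find a transition in the variance at $\alpha=1/2$. Their theorem gives no rate. It also excludes slowly growing degrees, dense graphs, forbidden edges and degrees of different orders. For scale-free graphs, the first-order behaviour of the average clustering coefficient is studied in [1, 5], and limit laws for the global clustering coefficient, a different statistic, are obtained in [4].

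More is known about triangle counts. For the Erdős–Rényi graph, Ruciński [11] found the exact range of asymptotic normality, and Kolmogorov bounds were proved in [3, 6, 8, 9]. Zhang, Feng and Hu [16] recently obtained such a bound in the sparse $\beta$-model. These results do not cover the average clustering coefficient, whose random denominators make edge-disjoint triangles interact.

In this paper we bound the Kolmogorov distance between the standardized average clustering coefficient and the normal law for every random graph with independent edges. To our knowledge, no rate was previously available for this statistic, even in the Erdős–Rényi graph. In the model of [15], now with any density, we obtain the optimal rate and a necessary and sufficient condition for asymptotic normality. The same bound gives central limit theorems for scale-free graphs.

Section 2 describes the models and states the results. Section 3 contains the proofs.

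**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|X\|_2=(\mathbb EX^2)^{1/2}$. The variable $Z$ is standard normal with distribution function $\Phi$, and $\Rightarrow$ denotes convergence in distribution. Positive constants $c,C$ may change from line to line. They are absolute in Theorem 2.2 and Lemmas 3.1–3.4, and elsewhere may depend on the model parameter $\beta$ or $\tau$. We write $a=O(b)$ for $|a|\le Cb$, and $a\asymp b$ for $cb\le a\le Cb$.

## 2. Main results

Let $A$ be the adjacency matrix of a simple graph on $[n]$, $n\ge3$. Let $d_i$ be the degree of $i$ and $T_i$ the number of triangles containing $i$. The average clustering coefficient is
$$\overline{\mathcal C}_n=\frac1n\sum_{i=1}^n\mathcal C_i,\qquad \mathcal C_i=T_i\Big/\binom{d_i}{2},$$
where $\mathcal C_i=0$ if $d_i\le1$.

**Definition 2.1.** Let $\mu=(\mu_{ij})$ be a symmetric matrix with entries in $[0,1]$ and zero diagonal. In the random graph $\mathcal G_n(\mu)$, the variables $A_{ij}$, $i<j$, are independent and $\mathbb P(A_{ij}=1)=\mu_{ij}$. For fixed $\beta\in(0,1)$, we denote the graph by $\mathcal G_n(p,\beta)$ if
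$$0<\beta p\le\mu_{ij}\le p\le1-\beta\qquad(i\ne j).$$
If $\mu_{ij}=p$ for all $i\neq j$, it is the Erdős–Rényi graph $G(n,p)$.

The model of [15] is $\mathcal G_n(n^{-\alpha},\beta)$. Throughout, we put
$$S=n\overline{\mathcal C}_n,\qquad\sigma^2=\operatorname{Var}S,\qquad W=\frac{S-\mathbb ES}{\sigma},\qquad\delta_n=\sup_z|\mathbb P(W\le z)-\Phi(z)|.$$

### 2.1. Arbitrary edge probabilities

Define
$$\lambda_i=1+\sum_j\mu_{ij},\qquad v_{ij}=\mu_{ij}(1-\mu_{ij}),\qquad q=\max_{i<j}(1-\mu_{ij}),\qquad t_i=\mathbb ET_i,$$
$$m_{ij}=\sum_k\mu_{ik}\mu_{jk},\qquad c_{ij}=\sum_k\frac{\mu_{ik}\mu_{jk}}{\lambda_k^2},\qquad a_{ijk}=\lambda_i^{-2}+\lambda_j^{-2}+\lambda_k^{-2},$$
and
$$M=\sum_i\frac{t_i}{\lambda_i^2}=\sum_{i<j}\mu_{ij}c_{ij},\qquad \mathcal L=q\sum_{i\ne j}\frac{\mu_{ij}(m_{ij}+m_{ij}^4)}{\lambda_i^8}+\sum_{i<j}v_{ij}c_{ij}^4 .$$

**Theorem 2.2.** *There is an absolute constant $C$ such that every $\mathcal G_n(\mu)$ with $\sigma>0$ satisfies*
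$$\delta_n\le C\,\frac{\sqrt{\mathcal L}}{\sigma^2}. \tag{2.1}$$
*Moreover,*
$$\sigma^2\ge\sum_{i<j<k}a_{ijk}^2v_{ij}v_{ik}v_{jk}+M^2\Big(\sum_{i<j}\frac{\mu_{ij}}{1-\mu_{ij}}\Big)^{-1}, \tag{2.2}$$
*where the last term is read as zero if some $\mu_{ij}=1$.*

Together, (2.1) and (2.2) bound $\delta_n$ explicitly in terms of $\mu$. The proof applies Stein's method to $S$ itself, without expanding the denominators. Its main step controls sums of second differences of $S$ by the same quantities that control the first differences. This reduces all error terms to one sum of fourth moments.

Let $N_{\rm e}$ and $N_{\rm t}$ be the expected numbers of edges and triangles. When the expected degrees are comparable, the bound simplifies.

**Corollary 2.3.** *Suppose that $N_{\rm t}>0$, $\max\mu_{ij}\le1-\beta$ and $\min\lambda_i\ge\beta\max\lambda_i$. Suppose also that $m_{ij}\le\beta^{-1}(1+N_{\rm t}/N_{\rm e})$ whenever $\mu_{ij}>0$. Then*
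$$\delta_n\le C\big(N_{\rm t}^{-1/2}+N_{\rm e}^{-1/2}\big),$$
*and $W\Rightarrow Z$ if and only if $N_{\rm t}\to\infty$.*

No lower bound on individual edge probabilities is needed, so $\mu$ may have empty blocks or be a band matrix.

### 2.2. The heterogeneous Erdős–Rényi graph

For $\mathcal G_n(p,\beta)$, write
$$d=np,\qquad x=np^2,\qquad\rho_n=\frac1{(np)^{3/2}}+\frac1{n\sqrt p}.$$

**Corollary 2.4.** *For $\mathcal G_n(p,\beta)$ we have $\delta_n\le C\rho_n$, and $W\Rightarrow Z$ if and only if $np\to\infty$. For $G(n,p)$ with any $p\in(0,1)$,*
$$\delta_n\le C\Big(\frac1{(np)^{3/2}}+\frac1{n\sqrt{p(1-p)}}\Big),$$
*and $W\Rightarrow Z$ if and only if $np\to\infty$ and $n^2(1-p)\to\infty$.*

Thus the statistic obeys the same bound as the triangle count in $G(n,p)$ [8, 9]. The next result gives an explicit normalization. Let
$$b_{ij}=2\sum_ka_{ijk}\mu_{ik}\mu_{jk}-\frac{4t_i}{\lambda_i^3}-\frac{4t_j}{\lambda_j^3},\qquad s_n^2=4\sum_{i<j<k}a_{ijk}^2v_{ij}v_{ik}v_{jk}+\sum_{i<j}b_{ij}^2v_{ij}.$$

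**Theorem 2.5.** *For $\mathcal G_n(p,\beta)$ with $d\ge1$, we have $\sigma^2\asymp(1+x)/d$ and $|s_n^2/\sigma^2-1|\le C/d$. In particular, if $np\to\infty$, then*
$$\frac{n(\overline{\mathcal C}_n-\mathbb E\overline{\mathcal C}_n)}{s_n}\Rightarrow Z.$$

Taking $p=n^{-\alpha}$ recovers the main theorem of [15], whose coefficient $e_{ij}$ agrees with $b_{ij}$ to leading order. The prefactor $4/n^2$ of $\sigma_{2n}^2$ in that theorem should read $1/n^2$, in agreement with the Erdős–Rényi corollary stated there.

We now show that $\rho_n$ cannot be improved.

**Theorem 2.6.** *For $G(n,p)$ with $1/n\le p\le1-\beta$,*
$$\mathbb E(S-\mathbb ES)^3=\frac4{d^3}\Big\{9-9x+(1-p)(1-2p)x^2+O\Big(\frac{(1+x)^2}{\sqrt d}\Big)\Big\}. \tag{2.3}$$
*If $np\to\infty$, then $\liminf\delta_n/\rho_n>0$ in each of the following cases:*

1. *the graph is $G(n,p)$ with $p\le1-\beta$, where $p$ is bounded away from $1/2$ and $x$ is bounded away from $(9\pm3\sqrt5)/2$;*
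2. *the graph is $\mathcal G_n(p,\beta)$ and $x\to0$.*

For $G(n,n^{-\alpha})$ this gives
$$\delta_n\asymp\begin{cases}n^{-1+\alpha/2},&0<\alpha\le\frac12,\\ n^{-3(1-\alpha)/2},&\frac12\le\alpha<1,\end{cases}$$
with constants depending on $\alpha$. Formula (2.3) also refines the transition found in [15]. As the limit of $np^2$ increases, the skewness is first positive, then negative between $(9-3\sqrt5)/2$ and $(9+3\sqrt5)/2$, and then positive again.

### 2.3. Scale-free graphs

Fix $\tau>2$ and take the deterministic weights $w_i=(n/i)^{1/(\tau-1)}$. Put $\ell=\sum_iw_i$ and $y_{ij}=w_iw_j/\ell$. The Chung–Lu graph has $\mu_{ij}=\min\{1,y_{ij}\}$, and the Norros–Reittu graph has $\mu_{ij}=1-e^{-y_{ij}}$. In both, the average degree is bounded while the largest expected degree is a power of $n$.

**Corollary 2.7.** *In both models, for large $n$,*
$$\delta_n\le\begin{cases}C\,(n^{3-\tau}\log n)^{-1/2},&2<\tau<3,\\ C/\log n,&\tau=3.\end{cases}$$
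*If $\tau>3$, then $\liminf\delta_n>0$. Hence $W\Rightarrow Z$ if and only if $\tau\le3$.*

We do not prove matching lower bounds for these two rates, or at the values excluded in Theorem 2.6.

## 3. Proof of main results

The letters $e,f$ denote pairs of vertices, $\gamma$ is a set of pairs, and $\triangle$ is the set of three pairs of a triangle. Put $\bar A_e=A_e-\mu_e$, and write $A_\gamma,\bar A_\gamma,\mu_\gamma,v_\gamma$ for products over $\gamma$.

For a function $F$ of the graph, $\Delta_eF$ is its value with $e$ present minus its value with $e$ absent, and $\Delta_\gamma=\prod_{e\in\gamma}\Delta_e$. We have the orthogonal expansion
$$F=\sum_\gamma\hat F(\gamma)\bar A_\gamma,\qquad\hat F(\gamma)=\mathbb E\Delta_\gamma F,\qquad\mathbb E\bar A_\gamma^2=v_\gamma .$$
Obtain $A^s$ from $A$ by independently keeping each $A_e$ with probability $s$ and resampling it otherwise. Then $A^s$ has the law of $A$. Define
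$$U_eF=\sum_{\gamma\ni e}\frac{\hat F(\gamma)}{|\gamma|}\bar A_{\gamma\setminus e}=\int_0^1\mathbb E[\Delta_eF(A^s)\mid A]\,ds,$$
so that $\Delta_fU_eF=\int_0^1s\,\mathbb E[\Delta_f\Delta_eF(A^s)\mid A]\,ds$.

This representation and the following relations are standard in discrete Malliavin calculus [6, 7], and follow directly from the expansion:
$$\operatorname{Cov}(F,F')=\sum_ev_e\mathbb E[\Delta_eF'\,U_eF],\qquad\operatorname{Var}F\le\sum_ev_e\mathbb E(\Delta_eF)^2. \tag{3.1}$$
If each $u_e$ is a function of the graph that does not depend on $A_e$, then
$$\mathbb E[F\bar A_eu_e]=v_e\mathbb E[\Delta_eF\,u_e],\qquad \mathbb E\Big(\sum_e\bar A_eu_e\Big)^2\le\sum_ev_e\mathbb Eu_e^2+\sum_{e\ne f}v_ev_f\mathbb E(\Delta_fu_e)^2. \tag{3.2}$$
For the inequality, note that the cross terms equal $v_ev_f\mathbb E[\Delta_fu_e\,\Delta_eu_f]$.

We next compute the differences of $S$. Let $\varphi(y)=2/((y+1)(y+2))$ and $\nabla\varphi(y)=\varphi(y+1)-\varphi(y)$. Then
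$$\nabla^r\varphi(y)=\frac{(-1)^r\,2\,(r+1)!}{(y+1)\cdots(y+r+2)}. \tag{3.3}$$
Let $d_i^\gamma$ be the degree of $i$ after the pairs in $\gamma$ are deleted. A rooted triangle $(i,\triangle)$ is a triangle together with one of its vertices, and
$$S=\sum_{(i,\triangle)}A_\triangle\,\varphi(d_i^\triangle).$$
Write $(i,\triangle)\sim\gamma$ if every pair in $\gamma\setminus\triangle$ contains $i$. Taking differences term by term gives
$$\Delta_\gamma S=\sum_{(i,\triangle)\sim\gamma}A_{\triangle\setminus\gamma}\,\nabla^{|\gamma\setminus\triangle|}\varphi\big(d_i^{\triangle\cup\gamma}\big). \tag{3.4}$$
In particular, if $\triangle$ has vertices $i,j,k$, then
$$\Delta_\triangle S=\theta_\triangle:=\varphi(d_i^\triangle)+\varphi(d_j^\triangle)+\varphi(d_k^\triangle). \tag{3.5}$$

The proofs rest on four lemmas.

**Lemma 3.1.** *Let $X$ be a sum of independent Bernoulli variables and $\lambda=1+\mathbb EX$. Then $\mathbb E(1+X)^r\le C_r\lambda^r$ for every real $r$, and*
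$$\mathbb E\varphi(X)=2\lambda^{-2}+O(\lambda^{-3}),\quad\mathbb E\nabla\varphi(X)=-4\lambda^{-3}+O(\lambda^{-4}),\quad\operatorname{Var}\varphi(X)=O(\lambda^{-5}).$$

**Proof of Lemma 3.1.** For $r\ge0$, use that the $k$th factorial moment of $X$ is at most $(\mathbb EX)^k$. For $r<0$, use the Chernoff bound $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$.

By (3.3), the Taylor remainder of order $l\in\{1,2\}$ for $\nabla^r\varphi(X)$ about $\mathbb EX$, with $r\in\{0,1\}$, is at most
$$C|X-\mathbb EX|^l\{(1+X)^{-2-r-l}+\lambda^{-2-r-l}\}.$$
Take $l=2$ for the means and $l=1$ for the variance. The claims follow from the Cauchy–Schwarz inequality and $\mathbb E(X-\mathbb EX)^4\le3\lambda^2$. ∎

Let $A^*$ be a copy of $A$ independent of $(A,A^s)$, and put $\xi_e=(1-\mu_e)A_e^*$. Call a family $\mathcal F$ of functions **$\Lambda$-dominated** if, for every $s\in[0,1]$, there are nonnegative random variables $G_e$ and $H_{ef}=H_{fe}$ such that:

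- (a) $|\Delta_eF|\le G_e$ and $|\Delta_e\Delta_fF|\le H_{ef}$, at both $A$ and $A^s$, for all $F\in\mathcal F$ and $e\ne f$;
- (b) $\sum_{f\ne e}A_f^*H_{ef}\le G_e$ for all $e$;
- (c) $\mathbb E\sum_e\xi_eG_e^4\le\Lambda$.

**Lemma 3.2.** *Let $F_1,F_2$ belong to a $\Lambda$-dominated family. Let $u_e=\Delta_eF_1\cdot\psi_e(U_eF_2)$, where each $\psi_e$ is 1-Lipschitz and $\psi_e(0)=0$. Then*
$$\operatorname{Var}\Big(\sum_ev_eu_e\Big)\le9\Lambda,\qquad\mathbb E\Big(\sum_e\bar A_eu_e\Big)^2\le10\Lambda .$$

**Proof of Lemma 3.2.** For each $s$, let
$$g_e=\max\{|\Delta_eF_1(A)|,|\Delta_eF_2(A^s)|\}.$$
Define $h_{ef}$ in the same way from second differences, and put $z_{ef}=(2g_e+h_{ef})h_{ef}$. The product rule
$$|\Delta_f(XX')|\le|X||\Delta_fX'|+|X'||\Delta_fX|+|\Delta_fX||\Delta_fX'|$$
and the integral formulas for $U_e$ give
$$|u_e|\le\int_0^1\mathbb E[g_e^2\mid A]\,ds,\qquad|\Delta_fu_e|\le\int_0^1\mathbb E[z_{ef}\mid A]\,ds .$$
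By (3.1), (3.2) and Jensen's inequality, it suffices to prove for each $s$ that $I_1\le\Lambda$ and $I_2,I_3\le9\Lambda$, where
$$I_1=\sum_ev_e\mathbb Eg_e^4,\qquad I_2=\sum_{e\ne f}v_ev_f\mathbb Ez_{ef}^2,\qquad I_3=\sum_fv_f\mathbb E\Big(\sum_{e\ne f}v_ez_{ef}\Big)^2 .$$

The $\xi_e$ have means $v_e$ and are independent of each other and of $(A,A^s)$. Hence $I_1=\mathbb E\sum_e\xi_eg_e^4\le\Lambda$. Since $\xi_f\le A_f^*$, (b) and (c) give
$$J:=\mathbb E\sum_{e\ne f}\xi_e\xi_fH_{ef}G_e^3\le\Lambda .$$
If $\xi_f>0$, then $H_{ef}\le G_e$ by (b), and so $z_{ef}\le3G_eH_{ef}$. Therefore $I_2=\mathbb E\sum_{e\neq f}\xi_e\xi_fz_{ef}^2\le9J$.

For $I_3$, apply Jensen's inequality with respect to $A^*$. Then use the Cauchy–Schwarz inequality with (b), as in the classical Schur test:
$$I_3\le9\,\mathbb E\sum_f\xi_f\Big(\sum_{e\ne f}\xi_eG_eH_{ef}\Big)^2\le9\,\mathbb E\sum_{e\ne f}\xi_e\xi_fH_{ef}G_fG_e^2 .$$
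Since $G_fG_e^2\le(G_f^3+2G_e^3)/3$ and $H$ is symmetric, $I_3\le9J$. ∎

**Lemma 3.3.** *For every $\mathcal G_n(\mu)$, the family $\{S\}$ is $C\mathcal L$-dominated.*

**Proof of Lemma 3.3.** Let $B$ be the union of $A$, $A^s$ and $A^*$. Its edges are independent, and $\mathbb EB_e\le3\mu_e$. Put
$$R_i=\max\Big\{1,\ \frac{\lambda_i}{1+d_i(A)},\ \frac{\lambda_i}{1+d_i(A^s)},\ \frac{1+d_i(B)}{\lambda_i}\Big\}.$$
By Lemma 3.1, $\mathbb ER_i^r\le C_r$ for $r\ge0$.

We claim that every polynomial $Q$ in the $B_e$, of degree at most 12 and with nonnegative coefficients, satisfies
$$\mathbb E[Q\,R_{i_1}^rR_{i_2}^rR_{i_3}^rR_{i_4}^r]\le C_r\,\mathbb EQ . \tag{3.6}$$
It is enough to treat a monomial $B_\gamma$. Deleting $\gamma$ from all three graphs changes each $R_i$ by a factor between $1/13$ and $13$, and makes the $R_i$ independent of $B_\gamma$. Hölder's inequality then proves the claim.

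Define
$$H_{ef}=C_1\sum_{(i,\triangle)\sim\{e,f\}}\frac{B_{\triangle\setminus\{e,f\}}\,R_i^4}{\lambda_i^{2+|\{e,f\}\setminus\triangle|}},\qquad G_e=4C_1\sum_{(i,\triangle)\sim\{e\}}\frac{B_{\triangle\setminus\{e\}}\,R_i^5}{\lambda_i^{2+|\{e\}\setminus\triangle|}} .$$
By (3.3) and (3.4), condition (a) holds for a large absolute constant $C_1$.

For (b), fix $(i,\triangle)\sim\{e\}$ and sum its contribution over $f$ with $A_f^*=1$. There are at most three choices with $f\in\triangle$, and for these $A_f^*B_{\triangle\setminus\{e,f\}}\le B_{\triangle\setminus\{e\}}$. Every other contributing $f$ contains $i$. There are at most $d_i(B)\le R_i\lambda_i$ such pairs, and each carries an extra factor $\lambda_i^{-1}$. The total factor is at most $3+R_i\le4R_i$, which proves (b).

For (c), let $D_{ij}(B)=\sum_kB_{ik}B_{jk}$. For $e=\{i,j\}$ we have $G_e\le C(V_e+V'_{ij}+V'_{ji})$, where
$$V_e=\sum_k\frac{B_{ik}B_{jk}R_k^5}{\lambda_k^2},\qquad V'_{ij}=R_i^5\Big(\frac{D_{ij}(B)}{\lambda_i^2}+\frac{T_i(B)}{\lambda_i^3}\Big).$$
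Rosenthal's inequality [10] for independent nonnegative variables states that
$$\mathbb E\Big(\sum X_k\Big)^4\le C\Big\{\Big(\sum\mathbb EX_k\Big)^4+\sum\mathbb EX_k^4\Big\}.$$
Together with $\xi_e\le(1-\mu_e)B_e$ and (3.6), it gives
$$\mathbb E\sum_e\xi_eV_e^4\le C\sum_{i<j}v_{ij}\Big(c_{ij}^4+\sum_k\frac{\mu_{ik}\mu_{jk}}{\lambda_k^8}\Big)\le C\mathcal L .$$
The last step uses $v_{ij}\le q\mu_{ij}$ and $2t_k=\sum_j\mu_{kj}m_{kj}$.

Since $2T_i(B)=\sum_jB_{ij}D_{ij}(B)$, Hölder's inequality gives
$$T_i(B)^4\le d_i(B)^3\sum_jB_{ij}D_{ij}(B)^4.$$
Using $\xi_e\le qB_e$ and $d_i(B)\le R_i\lambda_i$, we obtain
$$\sum_{j\neq i}\xi_{ij}(V'_{ij})^4\le Cq\,R_i^{24}\lambda_i^{-8}\sum_jB_{ij}D_{ij}(B)^4 .$$
By (3.6) and Rosenthal's inequality, the expectation of the right side is at most $Cq\lambda_i^{-8}\sum_j\mu_{ij}(m_{ij}+m_{ij}^4)$. Summing over $i$ proves (c). ∎

The next argument follows Eichelsbacher, Rednoß, Thäle and Zheng [3, Theorem 3.1], who build on a monotonicity idea of Shao and Zhang [12]. We keep the norms of the test functions because the lower bound needs them.

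**Lemma 3.4.** *Let $g$ be locally Lipschitz, with a version $g'$ of its derivative. Let $\omega$ satisfy $|g'(y')-g'(y)|\le\omega(y')-\omega(y)$ for all $y<y'$. Then*
$$|\mathbb E[Wg(W)-g'(W)]|\le C\frac{\sqrt{\mathcal L}}{\sigma^2}\big(\|g'(W)\|_2+\|\omega(W)\|_2\big).$$

**Proof of Lemma 3.4.** Put
$$\Gamma=\sum_ev_e\Delta_eW\,U_eW,\qquad\Xi=\sum_e\bar A_e\Delta_eW\,|U_eW|.$$
By (3.1), $\mathbb E\Gamma=1$ and $\mathbb E[Wg(W)]=\sum_ev_e\mathbb E[\Delta_eg(W)\,U_eW]$.

The value of $W$ is one of the two values obtained by fixing $A_e$, and $\omega$ is nondecreasing. Hence
$$|\Delta_eg(W)-g'(W)\Delta_eW|\le\Delta_eW\,\Delta_e\omega(W).$$
By (3.2), it follows that
$$|\mathbb E[Wg(W)-g'(W)\Gamma]|\le\mathbb E[\omega(W)\,\Xi].$$
Lemmas 3.2 and 3.3 bound both $\|\Gamma-1\|_2$ and $\|\Xi\|_2$ by $C\sqrt{\mathcal L}/\sigma^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

### 3.1. Proof of Theorem 2.2

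Let $g$ be the bounded solution of Stein's equation [13],
$$g'(y)=yg(y)+\mathbf 1\{y\le z\}-\Phi(z).$$
The function $yg(y)$ is nondecreasing and has absolute value at most one [2, Lemma 2.3]. Lemma 3.4 therefore applies with $\omega(y)=yg(y)+\mathbf 1\{y>z\}$, and $|g'|,|\omega|\le2$. This proves (2.1).

For (2.2), orthogonality gives
$$\sigma^2\ge\sum_\triangle v_\triangle\hat S(\triangle)^2+\sum_ev_e\hat S(e)^2 .$$
As $\varphi$ is convex and decreasing, $\mathbb E\varphi(d_i^\triangle)\ge\varphi(\lambda_i-1)\ge\lambda_i^{-2}$. Thus $\mathbb ES\ge M$, and $\hat S(\triangle)\ge a_{ijk}$ by (3.5). This gives the first term of (2.2).

Next we claim that $\sum_eA_e\Delta_e\mathcal C_i\ge\mathcal C_i$ in every graph. Both sides vanish if $d_i\le1$. If $d_i\ge2$, the edges not containing $i$ contribute exactly $\mathcal C_i$. The edges containing $i$ contribute $2\mathcal C_i$ if $d_i=2$, and
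$$d_i\,\mathcal C_i-(d_i-2)\,T_i\Big/\binom{d_i-1}2=0$$
if $d_i\ge3$. This proves the claim.

Summing over $i$ and taking expectations yields $\sum_e\mu_e\hat S(e)\ge M$. If every $\mu_e<1$, the Cauchy–Schwarz inequality gives
$$M^2\le\sum_ev_e\hat S(e)^2\cdot\sum_e\frac{\mu_e}{1-\mu_e},$$
and (2.2) follows. ∎

### 3.2. Proof of Corollaries 2.3 and 2.4

Let $\lambda=\max\lambda_i$ and $\kappa=1+N_{\rm t}/N_{\rm e}$. Since $\sum_{i<j}\mu_{ij}m_{ij}=3N_{\rm t}$, the assumptions of Corollary 2.3 and (2.2) give
$$\mathcal L\le C\lambda^{-8}N_{\rm t}\kappa^3,\qquad\sigma^2\ge c\lambda^{-4}N_{\rm t}\kappa . \tag{3.7}$$
Hence $\delta_n\le C(\kappa/N_{\rm t})^{1/2}$, which is the stated bound. It tends to zero when $N_{\rm t}\to\infty$, because $N_{\rm t}\le N_{\rm e}^3$.

For the converse, decreasing events are positively correlated by Harris's inequality. An atom of $S$ forces $\delta_n$ to be at least half its mass. So whenever $\max\mu_{ij}\le1-\beta$,
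$$2\delta_n\ge\mathbb P(S=0)\ge\prod_\triangle(1-\mu_\triangle)\ge e^{-N_{\rm t}/\beta}. \tag{3.8}$$
This proves Corollary 2.3.

In $\mathcal G_n(p,\beta)$ we have $N_{\rm t}\asymp(np)^3$, $N_{\rm e}\asymp n^2p$ and $m_{ij}\le np^2$. Corollary 2.3 applies after decreasing $\beta$. This also covers $G(n,p)$ for $p\le1/2$.

For $G(n,p)$ with $p\ge1/2$, we have $\mathcal L\le C(1-p)n^{-2}$ and $M\asymp n$. Then (2.2) gives $\sigma^2\ge c(1-p)$, so $\delta_n\le C/(n\sqrt{1-p})$. If $n^2(1-p)$ is bounded along a subsequence, the graph is complete with probability bounded away from zero. This atom rules out normal convergence. ∎

### 3.3. Proof of Theorem 2.5

Here $\lambda_i\asymp d$, $p=x/d$ and $n=d^2/x$. By (3.7),
$$\mathcal L\le Cd^{-5}(1+x)^3,\qquad\sigma^2\ge c(1+x)/d. \tag{3.9}$$
Guided by the leading terms found in [15], we use the orthogonal decomposition
$$S-\mathbb ES=L+K+Y,\qquad L=\sum_e\hat S(e)\bar A_e,\qquad K=\sum_\triangle\hat S(\triangle)\bar A_\triangle .$$
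For $e=\{i,j\}$, formula (3.4) reads
$$\hat S(e)=\sum_{\triangle\ni e}\mu_{\triangle\setminus e}\,\mathbb E\theta_\triangle+\sum_{(l,\triangle):\ l\in e,\ e\notin\triangle}\mu_\triangle\,\mathbb E\nabla\varphi(d_l^{\triangle\cup\{e\}}).$$
For each $l\in e$, the weights $\mu_\triangle$ in the last sum add up to $t_l+O(np^3)$. Lemma 3.1 therefore gives
$$\hat S(e)=b_{ij}+O\Big(\frac1{nd}\Big),\qquad\hat S(\triangle)=2a_{ijk}+O(d^{-3}). \tag{3.10}$$
Since $b_{ij}=O(1/n)$ and $a_{ijk}=O(d^{-2})$, we obtain
$$s_n^2\le C(1+x)/d,\qquad \mathbb EL^2+\mathbb EK^2=s_n^2+O((1+x)d^{-2}).$$
In view of (3.9) and Corollary 2.4, it remains to show
$$\mathbb EY^2\le C(1+x)d^{-2}. \tag{3.11}$$

The expansion of $Y$ involves only sets with $|\gamma|\ge2$. Hence
$$\mathbb EY^2\le\sum_{e\ne f}v_ev_f\mathbb E(\Delta_e\Delta_fY)^2.$$
In the moment bounds below, (3.6) lets us replace $(1+d_i)^{-1}$ by $C/d$.

**(a) Adjacent pairs.** Let $e=\{i,j\}$ and $f=\{i,k\}$, and let $\triangle$ be the triangle containing them. Write $D_{ij}=D_{ij}(A)$. By (3.4),
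$$\Delta_e\Delta_fS=A_{jk}\theta_\triangle+r_{ef},\qquad|r_{ef}|\le C\frac{D_{ij}+D_{ik}}{(1+d_i)^3}+C\frac{T_i}{(1+d_i)^4}. \tag{3.12}$$
Subtracting $\Delta_e\Delta_fK=\bar A_{jk}\mathbb E\theta_\triangle$ gives
$$\Delta_e\Delta_fY=A_{jk}(\theta_\triangle-\mathbb E\theta_\triangle)+\mu_{jk}\mathbb E\theta_\triangle+r_{ef}.$$
Here $\theta_\triangle$ is independent of $A_{jk}$ and has variance $O(d^{-5})$. In both $A$ and $B$, direct counting gives $\mathbb ED_{ij}^2=O(x+x^2)$ and $\mathbb ET_i^2=O(dx+d^2x^2)$. Thus
$$\mathbb E(\Delta_e\Delta_fY)^2\le C(x+x^2)d^{-6}.$$
Multiplying by $n^3p^2=d^4/x$ gives a total contribution of $O((1+x)d^{-2})$.

**(b) Disjoint pairs.** Now $\Delta_e\Delta_fY=\Delta_e\Delta_fS$. Exactly four rooted triangles occur in (3.4): one of $e,f$ is opposite the root, and the root lies in the other. Each term is a product of two edge indicators and a factor $O((1+d_i)^{-3})$, where $i$ is the root. The second moment is therefore $O(p^2d^{-6})$. Multiplying by $n^4p^2$ gives $O(d^{-2})$.

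This proves (3.11). ∎

### 3.4. Proof of Theorem 2.6

We work in $\mathcal G_n(p,\beta)$ with $d\ge1$. With $P=L+K$ and $F=3P+Y$,
$$\mathbb E(S-\mathbb ES)^3=\mathbb EP^3+3\,\mathbb E[P^2Y]+\mathbb E[FY^2]. \tag{3.13}$$

**(a) The last term.** Let $G,H,R$ be as in the proof of Lemma 3.3. For $e=\{i,j\}$, at both $A$ and $A^s$, we have $|\Delta_eL|\le C/n$ and
$$|\Delta_eK|\le\frac C{d^2}\sum_k(B_{ik}+p)(B_{jk}+p)\le C\Big(G_e+\frac{R_i+R_j}n\Big).$$
Also $|\Delta_e\Delta_fK|\le Cd^{-2}(B_{jk}+p)$ for $f=\{i,k\}$, and $\Delta_e\Delta_fK=0$ for disjoint pairs.

For a large constant $C_2$, conditions (a) and (b) of domination therefore hold for $\{F,Y\}$ with
$$H'_{ef}=C_2\Big(H_{ef}+\frac{\mathbf 1\{e\cap f\ne\emptyset\}}{nd}\Big),\qquad G'_e=2C_2\Big(G_e+\frac{R_i+R_j}n\Big).$$
Here we used $d_i(B)\le2dR_i$. By (3.6) and (3.9), condition (c) holds with
$$\Lambda=C(\mathcal L+pn^{-2})\le Cd^{-5}(1+x)^3.$$

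Put $u_e=\Delta_eY\,U_eF$. We have $\Delta_e(Y^2)=2Y\Delta_eY+(1-2A_e)(\Delta_eY)^2$. Since $F$ and $Y$ are centred, (3.1) and (3.2) give
$$\mathbb E[FY^2]=2\operatorname{Cov}\Big(Y,\sum_ev_eu_e\Big)+\mathbb E\Big[Y\sum_e\bar A_e(1-2\mu_e)u_e\Big].$$
By Lemma 3.2 and (3.11),
$$|\mathbb E[FY^2]|\le C\|Y\|_2\sqrt\Lambda\le C(1+x)^2d^{-7/2}. \tag{3.14}$$

**(b) The remaining terms.** We use three consequences of (3.4).

- We have $\hat S(\gamma)=0$ unless some vertex lies in all but at most one of the pairs of $\gamma$.
- By the two cases in Section 3.3, $\hat S(\{e,f\})$ is $O(xd^{-3})$ for adjacent pairs and $O(p^2d^{-3})$ for disjoint pairs.
- If $\gamma$ is a triangle with one pendant pair at $i$, only one rooted triangle contributes. Then $\hat S(\gamma)=\mathbb E\nabla\varphi(d_i^\gamma)=-4\lambda_i^{-3}+O(d^{-4})$.

Expand products using $\bar A_e^2=v_e+(1-2\mu_e)\bar A_e$. Distinct triangles share at most one pair, so $\mathbb E[L^2K]=0$ and
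$$\begin{aligned}
\mathbb EL^3&=\sum_e\hat S(e)^3v_e(1-2\mu_e),\\
\mathbb EK^3&=\sum_\triangle\hat S(\triangle)^3v_\triangle\prod_{e\in\triangle}(1-2\mu_e),\\
\mathbb E[LK^2]&=\sum_\triangle\hat S(\triangle)^2v_\triangle\sum_{e\in\triangle}\hat S(e)(1-2\mu_e),\\
\mathbb E[L^2Y]&=\sum_{e\ne f}\hat S(e)\hat S(f)\hat S(\{e,f\})v_ev_f,\\
\mathbb E[LKY]&=\sum_\triangle\hat S(\triangle)v_\triangle\Big\{\sum_{e\in\triangle}\hat S(e)\hat S(\triangle\setminus e)+\sum_{e\notin\triangle}\hat S(e)\hat S(\triangle\cup\{e\})v_e\Big\}.
\end{aligned}$$
In the last line, the pairs $e\in\triangle$ contribute $O(x^2d^{-4})$ in total. Among the other pairs, only the $3(n-3)$ pendant ones contribute.

In $\mathbb E[K^2Y]$, two distinct triangles produce sets $\gamma$ containing a 4-cycle or two edge-disjoint triangles. For these sets $\hat S(\gamma)=0$. Two equal triangles contribute only through their two-element subsets, so $\mathbb E[K^2Y]=O(xd^{-4})$.

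In $G(n,p)$, (3.10) gives $\hat S(e)=2n^{-1}(1+O(1/d))$ and $\hat S(\triangle)=6d^{-2}(1+O(1/d))$. Conditioning on the edges at $i$ shows that $\mathbb E\mathcal C_i=p\,\mathbb P(d_i\ge2)$, so
$$\mathbb ES=np\{1-(1-p)^{n-1}-(n-1)p(1-p)^{n-2}\}.$$
It follows that
$$\sum_{e\ne f}\hat S(\{e,f\})=\frac{\partial^2}{\partial p^2}\mathbb ES=O(n^2d^2e^{-d}),$$
and hence $\mathbb E[L^2Y]=O(x^2e^{-d})$ in $G(n,p)$.

Substitution gives the following values. The last column holds up to $O((1+x)^2/d)$.

| Term | Coefficient in (3.13) | $d^3\times$ term in $\mathcal G_n(p,\beta)$ | $d^3\times$ term in $G(n,p)$ |
|---|---|---|---|
| $\mathbb EK^3$ | 1 | $\asymp1$ if $p\le1/4$ | $36$ |
| $\mathbb E[LK^2]$ | 3 | $O(x)$ | $36x$ |
| $\mathbb EL^3$ | 1 | $O(x^2)$ | $4(1-p)(1-2p)x^2$ |
| $\mathbb E[LKY]$ | 6 | $O(x)$ | $-24x$ |
| $\mathbb E[L^2Y]$ | 3 | $O(x^2)$ | $0$ |
| $\mathbb E[K^2Y]$ | 3 | $O(x/d)$ | $0$ |

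Together with (3.14), the last column proves (2.3).

Now let $d\to\infty$. In both cases of the theorem, for large $n$,
$$|\mathbb E(S-\mathbb ES)^3|\ge c(1+x)^2d^{-3},$$
where $c>0$ may depend on the sequence. In case 2 this follows from the third column and (3.14). In case 1, pass to a subsequence on which $x$ is bounded or tends to infinity. If $x$ is bounded, then $p\to0$ and $9-9x+x^2$ stays away from zero. If $x\to\infty$, the quadratic term of (2.3) dominates.

Since $\sigma^2\asymp(1+x)/d$ and $\rho_n\asymp d^{-3/2}(1+x)^{1/2}$, we conclude that
$$|\mathbb EW^3|\ge c\rho_n. \tag{3.15}$$

**(c) From the third moment to $\delta_n$.** Fix a smooth function $\zeta$ equal to one on $[-1,1]$ and zero outside $[-2,2]$. For $r\ge1$, let
$$g_1(y)=y^2\zeta(y/r),\qquad g_2(y)=y^2-g_1(y),\qquad h_l(y)=yg_l(y)-g_l'(y).$$
Then $\mathbb EW^3=\mathbb Eh_1(W)+\mathbb Eh_2(W)$.

The function $h_1$ is smooth with compact support, and $\mathbb Eh_1(Z)=0$. Integration by parts gives $|\mathbb Eh_1(W)|\le C_r\delta_n$.

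The function $g_2$ vanishes on $[-r,r]$, and $g_2''$ is bounded uniformly in $r$. Apply Lemma 3.4 with $\omega(y)=\int_0^y|g_2''|$. Both $|g_2'(y)|$ and $|\omega(y)|$ are at most $C|y|\mathbf 1\{|y|>r\}$. By (3.9) and (3.15),
$$c\rho_n\le C_r\delta_n+C\rho_n\big(\mathbb E[W^2\mathbf 1\{|W|>r\}]\big)^{1/2},$$
with $C$ independent of $r$.

Because $W\Rightarrow Z$ and $\mathbb EW^2=1$, the last expectation converges to $\mathbb E[Z^2\mathbf 1\{|Z|>r\}]$. Choose $r$ so that the second term is eventually at most $c\rho_n/2$. Then $\delta_n\ge c\rho_n/(2C_r)$ for large $n$. ∎

### 3.5. Proof of Corollary 2.7

We have $n\le\ell\le Cn$, and in both models
$$\tfrac12\min\{1,y_{ij}\}\le\mu_{ij}\le\min\{1,y_{ij}\},\qquad1-\mu_{ij}\le e^{-y_{ij}} .$$
Since $w_j\ge1$, we have $\mu_{ij}\ge w_i/(2\ell)$ for $j\ne i$. Hence $\lambda_i\asymp w_i$. It follows that $c_{ij}\le Cy_{ij}$, and so $(1-\mu_{ij})c_{ij}^3\le C$. Together with $m_{ij}\le\lambda_i$, this gives
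$$\mathcal L\le CM\le C\sum_{i<j}\min\{y_{ij},y_{ij}^2\}. \tag{3.16}$$

For $k>n/2$ we have $1\le w_k\le2$. For large $n$ and $i\ne k$, it follows that $y_{ik}\le1/2$ and $v_{ik}\ge w_i/(4\ell)$. By (2.2),
$$\sigma^2\ge\sum_{i<j}v_{ij}\sum_{k>n/2}\frac{v_{ik}v_{jk}}{\lambda_k^4}\ge c\sum_{i<j:\ y_{ij}\le1/2}y_{ij}^2 . \tag{3.17}$$
With $b=1/(\tau-1)$ and $N=n^{3-\tau}$, we have $y_{ij}\asymp(N/(ij))^b$.

Suppose $2<\tau<3$, so that $b<1<2b$. For $z\ge1$, at most $z(1+\log z)$ pairs satisfy $ij\le z$. Splitting the range of $ij$ dyadically around $N$ bounds (3.16) by $CN\log N$. For a large constant $C_3$, at least $cN\log N$ pairs $i<j\le n$ satisfy $C_3N\le ij\le2C_3N$, since $N=o(n)$. These pairs have $c\le y_{ij}\le1/2$, so (3.17) gives $\sigma^2\ge cN\log N$. By (2.1), $\delta_n\le C(N\log N)^{-1/2}$.

If $\tau=3$, then $y_{ij}^2\asymp1/(ij)$. The final sums in (3.16) and (3.17) both have order $\log^2n$, so $\delta_n\le C/\log n$.

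If $\tau>3$, then $\max\mu_{ij}\to0$ and $N_{\rm t}\le(\sum_iw_i^2/\ell)^3=O(1)$. By (3.8), $\liminf\delta_n>0$. ∎

## References

[1] Catanzaro, A., van der Hofstad, R. and Garlaschelli, D. (2026). Clustering without geometry in sparse networks with independent edges. arXiv:2603.13159.

[2] Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

[3] Eichelsbacher, P., Rednoß, B., Thäle, C. and Zheng, G. (2023). A simplified second-order Gaussian Poincaré inequality in discrete setting with applications. *Ann. Inst. Henri Poincaré Probab. Stat.* 59. arXiv:2108.05216.

[4] van der Hofstad, R., van der Hoorn, P., Litvak, N. and Stegehuis, C. (2017). Limit theorems for assortativity and clustering in null models for scale-free networks. arXiv:1712.08097.

[5] van der Hofstad, R., Janssen, A. J. E. M., van Leeuwaarden, J. S. H. and Stegehuis, C. (2016). Local clustering in scale-free networks with hidden variables. arXiv:1611.02950.

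[6] Krokowski, K., Reichenbachs, A. and Thäle, C. (2017). Discrete Malliavin–Stein method: Berry–Esseen bounds for random graphs and percolation. *Ann. Probab.* 45, 1071–1109.

[7] Privault, N. (2008). Stochastic analysis of Bernoulli processes. *Probab. Surv.* 5, 435–483.

[8] Privault, N. and Serafin, G. (2020). Normal approximation for sums of weighted U-statistics – application to Kolmogorov bounds in random subgraph counting. *Bernoulli* 26, 587–615.

[9] Röllin, A. (2022). Kolmogorov bounds for the normal approximation of the number of triangles in the Erdős–Rényi random graph. *Probab. Engrg. Inform. Sci.* 36, 747–773.

[10] Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8, 273–303.

[11] Ruciński, A. (1988). When are small subgraphs of a random graph normally distributed? *Probab. Theory Related Fields* 78, 1–10.

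[12] Shao, Q.-M. and Zhang, Z.-S. (2019). Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Ann. Probab.* 47, 61–108.

[13] Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

[14] Watts, D. J. and Strogatz, S. H. (1998). Collective dynamics of 'small-world' networks. *Nature* 393, 440–442.

[15] Yuan, M. and Zhao, X. (2023). Asymptotic distributions of the average clustering coefficient and its variant. arXiv preprint, November 2023.

[16] Zhang, S., Feng, Q. and Hu, Z. (2026). Asymptotic normality for triangle counting in the sparse $\beta$-model. arXiv:2603.01395.
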